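# The resolution limit of support estimation in high dimension

Claude

*Autonomous unpublished manuscript*

We determine how accurately the compact support of a density on $\mathbb R^d$ can be estimated in measure. We assume an upper bound for the density, a bound for the volume of the region where it is small, and a suitably normalized concave bound for the volume gained by the parallel sets of the support. No smoothness or standardness is required. For all $d\ge3$ and $n\ge3$, the minimax risk is given by an explicit formula, up to absolute constants and a factor $(\log n)^{1/d}$. This factor is at most 2 when $n\le\exp(2^d)$.

For densities between $a$ and $b\ge4a$, the scale that can be resolved is the nearest-neighbor radius multiplied by $\min\{1,d^{-1}\log(b/a)\}$, up to the same factors. The union of balls attains it when $b/a\ge e^d$. Otherwise a plug-in rule built from low frequencies does. For bounded $b/a$ and linear growth of the parallel sets, every plug-in rule with a radially decreasing kernel and nonrandom tuning parameters needs $(cd)^{d/2}$ times more observations than necessary to reach a fixed small risk, up to a logarithmic factor.

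*Key words and phrases.* Support estimation, plug-in estimators, minimax risk, high dimension, blowing-up function, finite propagation speed.

## 1. Introduction

### 1.1. *The problem and earlier work*

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ with compact support $S$. The loss of an estimate $T$ is $d_\mu(T,S)=\mu(T\triangle S)$, where $\mu$ is Lebesgue measure. The basic estimator is the union of closed balls of Devroye and Wise (1980),

$$\hat S_n(\varepsilon)=\bigcup_{i=1}^nB(X_i,\varepsilon).\tag{1}$$

Cuevas and Fraiman (1997) proposed to use instead a level set $\{f_n>\alpha_n\}$ of a density estimate. Their analysis rests on the *sharpness function* and the *blowing-up function*,

$$f^*(t)=\mu(S\cap\{f<t\}),\qquad \Delta(S;h)=\mu(S^h\setminus S),$$

where $S^h=\{x:\operatorname{dist}(x,S)<h\}$. For standard supports and densities bounded below, their Theorem 2 bounds the risk by a covering term plus $\Delta(S;h)$. The covering term is small only if balls of radius $h$ tend to contain observations. This forces $h$ to be at least of order $\sqrt d\,n^{-1/d}$, as for (1).

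Two questions remain. What accuracy do $f^*$ and $\Delta$ actually permit? And, under such assumptions, does passing through a density estimate gain anything over (1)?

Minimax rates in fixed dimension are known for regular boundaries [Korostelev and Tsybakov (1993); Härdle, Park and Tsybakov (1995)]. Biau, Cadre and Pelletier (2008) found exact rates for (1). The closest statistical result is that of Patschkowski and Rohde (2016), who obtained plug-in rules that are optimal up to logarithms for Hölder densities under margin and complexity conditions. These results do not determine the dependence on $d$. That dependence matters: at the rate $n^{-1/d}$, a factor $d$ in the risk is a factor $d^d$ in the sample size. For convex supports, Kur, Dagan and Rakhlin (2019) proved a lower bound with an absolute constant.

In learning theory, Klivans, O'Donnell and Servedio (2008) used Gaussian surface area to approximate sets by polynomials of low degree. Kontonis, Tzamos and Zampetakis (2019) and Lee, Mehrotra and Zampetakis (2024) applied such approximations to the truncation set of a parametric law. We use the same link between boundary size and frequency. Here, however, the density inside $S$ is an unknown measurable function, and its effect on the risk is one of the things to be determined.

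### 1.2. *Frequencies in place of coverings: the results*

Throughout, $d\ge3$, $n\ge3$, and $c,C$ denote positive absolute constants. Let $\mathcal F(D,F,b)$ be the class of compactly supported densities satisfying the following conditions.

**(A1)** $f\le b$, where $4\le b\le\infty$.

**(A2)** $f^*(t)\le F(t)$ for $0<t\le1$, where $F:(0,1]\to[0,1]$ is nondecreasing.

**(A3)** $\min\{1,\Delta(S;h)\}\le D(h)$ for $h>0$, where $D:[0,\infty)\to[0,1]$ is concave and nondecreasing, and $D(1/(20\sqrt d))=1$.

The numerical values fix the unit of volume. The last requirement leaves room for a ball, whose blowing-up function at unit volume has initial slope of order $\sqrt d$.

Define

$$h_n(a)=\frac{\min\{d,\log(b/a)\}}{\sqrt d}\,(na)^{-1/d},\qquad 
\epsilon_n=\min\Big\{1,\ \inf_{0<a\le1}\big[F(a)+D(h_n(a))\big]\Big\}.\tag{2}$$

Our main result, Theorem 3, states that the minimax risk over $\mathcal F(D,F,b)$ lies between $c\,\epsilon_n$ and $C(\log n)^{1/d}\epsilon_n$.

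For example, take $F=0$, so that $1\le f\le b$ on $S$, and $D(h)=\min\{1,\kappa\sqrt d\,h\}$ with $\kappa\ge20$. Then

$$\epsilon_n=\min\big\{1,\ \kappa\min\{d,\log b\}\,n^{-1/d}\big\}.\tag{3}$$

For bounded $b$ this is $d$ times smaller than the bound obtained at the covering scale, as long as that bound is nontrivial. The advantage decreases with $\log b$ and disappears when $\log b$ is of order $d$.

Section 2 gives risk bounds that hold for every compact support. Section 3 proves the minimax theorem and a lower bound for radially decreasing kernels. Section 4 discusses the scope of the results.

We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $\omega_d$ for the volume of the unit ball. We repeatedly use

$$2/\sqrt d\le\omega_d^{1/d}\le\sqrt{2\pi e/d}<4.14/\sqrt d.\tag{4}$$

## 2. Universal risk bounds

### 2.1. *A plug-in rule that resolves less than the sample spacing*

Fix a level $a>0$ and define $m,r,\lambda$ by

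$$m=\frac{120\log n}{n},\qquad a\,\omega_dr^d=m,\qquad \lambda=\frac d{er}.$$

Let $\mathcal B_\lambda$ be the space of real continuous functions in $L^2$ whose Fourier transforms vanish outside $B(0,\lambda)$. By (4),

$$N(\lambda):=\omega_d(\lambda/2\pi)^d\le a/m.\tag{5}$$

**DEFINITION 1.** A measurable function $g$ with $0\le g\le a$ is *admissible* if, for every $\phi\in\mathcal B_\lambda$,

$$\int(1-\phi)^2g\le\frac2n\sum_{i=1}^n(1-\phi(X_i))^2+\frac a{\lambda^2}\|\nabla\phi\|^2+m.\tag{6}$$

The zero function is admissible, and $\phi=0$ shows that admissible functions have integral at most $2+m$. Let $f_n$ be an admissible function whose integral is within $m$ of the supremum. It serves as an estimate of $\min(f,a)$. Put

$$S_n=\{f_n>a/2\}.$$

The only tuning parameter is $a$. Constraints that compare integrals of squares appear in the spectral filtering of Goel, Shetty, Stavropoulos and Vasilyan (2024). They are also related to the empirical Christoffel function [Lasserre and Pauwels (2019)].

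**THEOREM 1.** *Let $f$ be any density with compact support $S$, and let $a>0$.*

(a) *If $f\le b$ with $a\le b<\infty$, then*

$$E\,d_\mu(S_n,S)\le3f^*(a)+8\Delta(S;h)+\frac{11m}a,\qquad h=\frac{8\,(3+\log(b/a))}{d}\,r.$$

(b) *With no upper bound on $f$,*

$$E\,d_\mu(\hat S_n(2r),S)\le3f^*(a)+2\Delta(S;2r)+\frac ma .$$

We use two known facts.

- *Matrix Bernstein inequality* [Tropp (2015), Theorem 7.7.1]. Let $Y_i$ be independent, centered, symmetric random matrices with $\lambda_{\max}(Y_i)\le L$. Let $V\succeq\sum EY_i^2$ have operator norm $v$. Then, for $t\ge\sqrt v+L/3$,
$$P\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$
- *Finite propagation speed.* The function $\sin(s|\xi|)/(s|\xi|)$ is the Fourier transform of a distribution supported in $B(0,s)$. Its use for localizing functions of the Laplacian goes back to Cheeger, Gromov and Taylor (1982); see also Friedman and Tillich (2000).

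**PROOF.** Note that $\mu(S)\le f^*(a)+1/a$. We prove (a) in three steps.

*Step 1: $\min(f,a)$ is admissible with probability at least $1-4n^{-2}$.* Give the functions $u=\beta-\phi$, with $\beta\in\mathbb R$ and $\phi\in\mathcal B_\lambda$, the inner product norm

$$\|u\|_*^2=m\beta^2+a\lambda^{-2}\|\nabla\phi\|^2.$$

Fourier inversion, the Cauchy–Schwarz inequality and (5) give

$$\phi(x)^2\le\frac{\|\nabla\phi\|^2}{(2\pi)^d}\int_{|\xi|\le\lambda}\frac{d\xi}{|\xi|^2}
=\frac d{d-2}\,\frac{N(\lambda)}{\lambda^2}\|\nabla\phi\|^2\le\frac{3a}{m\lambda^2}\|\nabla\phi\|^2.$$

Consequently

$$u(x)^2\le M\|u\|_*^2,\qquad M=\frac4m=\frac n{30\log n}.\tag{7}$$

Restrict attention to a finite-dimensional subspace. Evaluation at $X_i$ is represented there by a vector $z_i$ with $|z_i|^2\le M$. Set

$$\Sigma=Ez_1z_1^\top,\qquad y_i=(\Sigma+I)^{-1/2}z_i,\qquad \Gamma=Ey_1y_1^\top,\qquad Y_i=(\Gamma-y_iy_i^\top)/n.$$

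We have $\Gamma\preceq I$, $\operatorname{tr}\Gamma\le M$, $\lambda_{\max}(Y_i)\le M/n$ and $\sum EY_i^2\preceq(M/n)\Gamma$. Raising the largest eigenvalue of $\Gamma$ to 1 gives a matrix $V$ with $v=M/n$ and $\operatorname{tr}V/v\le M+1\le n$.

Apply Bernstein's inequality with $t=1/2$ and $L=M/n\le1/30$. Except on an event of probability $4n\exp(-3n/(28M))\le4n^{-2}$,

$$\Sigma-\frac1n\sum z_iz_i^\top\preceq\frac12(\Sigma+I).$$

Equivalently, every $u$ in the subspace satisfies

$$\int u^2f\le\frac2n\sum u(X_i)^2+\|u\|_*^2.$$

Take an increasing sequence of subspaces with dense union. By (7), the inequality extends to all $u$, with the same probability bound. The case $\beta=1$ proves the claim.

Inequality (7) also settles measurability. If $g$ is admissible, $0\le g'\le a$ and $\int|g-g'|\le\delta$, then $g'/(1+M\delta)$ is admissible. For a fixed function, admissibility is a closed condition on the sample. Thus $f_n$ can be selected measurably from a countable family of step functions.

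*Step 2: admissible functions put little mass outside $S$.* Let

$$k=1+\lfloor\tfrac12\log(b/a)\rfloor,\qquad \tau=8r/d.$$

Then $e^{-2k}\le a/b$, $(2k+1)\tau\le h$ and $\tau>e/\lambda$. Write $\Delta=\Delta(S;h)$.

Let $\phi_0(x)$ equal 1 when $\operatorname{dist}(x,S)\le k\tau$, equal 0 when this distance is at least $(k+1)\tau$, and be linear in the distance in between. Then

$$\lambda^{-2}\|\nabla\phi_0\|^2\le(\lambda\tau)^{-2}\Delta\le\Delta/8.$$

Obtain $\phi_1\in L^2$ from $\phi_0$ by the Fourier multiplier

$$\left(\frac{\sin(e|\xi|/\lambda)}{e|\xi|/\lambda}\right)^k.$$

This operation is convolution with a distribution that preserves constants and is supported in a ball of radius $ke/\lambda<k\tau$. Hence $\phi_1=1$ almost everywhere on $S$, and $\phi_1=0$ almost everywhere outside $S^h$.

Write $\phi_1=\phi+\psi$, where $\phi$ is the orthogonal projection onto $\mathcal B_\lambda$. The multiplier has modulus at most 1 everywhere and at most $e^{-k}$ for $|\xi|\ge\lambda$. Therefore

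$$\lambda^{-2}\|\nabla\phi\|^2\le\frac\Delta8,\qquad 
\|\psi\|^2\le e^{-2k}\lambda^{-2}\|\nabla\phi_0\|^2\le\frac{a\Delta}{8b}.$$

On $S$ we have $1-\phi=\psi$, so $E(1-\phi(X_1))^2\le b\|\psi\|^2\le a\Delta/8$. Outside $S^h$ we have $1-\phi=1+\psi$, so $1\le2(1-\phi)^2+2\psi^2$ there. Using this nonrandom $\phi$ in (6),

$$E\int_{(S^h)^c}f_n\le2\Big(\frac{2a\Delta}8+\frac{a\Delta}8+m\Big)+\frac{2a\Delta}8=a\Delta+2m.$$

Since $f_n\le a$, the outside mass $O=\int_{S^c}f_n$ satisfies

$$EO\le2a\Delta+2m.\tag{8}$$

*Step 3: conclusion.* Always $\mu(S_n\setminus S)\le2O/a$. On the event of Step 1, $\int f_n\ge\int\min(f,a)-m$. On that event,

$$\frac a2\,\mu(S\setminus S_n)\le\int_S(a-f_n)=a\mu(S)-\int f_n+O\le af^*(a)+m+O.$$

It follows that

$$E\,d_\mu(S_n,S)\le2f^*(a)+\frac{2m+4EO}a+\frac4{n^2}\Big(f^*(a)+\frac1a\Big).$$

Together with (8), this proves (a).

To prove (b), let $P_f$ be the law of $X_1$ and put

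$$G=\{x\in S:P_f(B(x,2r))<m/2\}.$$

A point of $S\setminus G$ is missed with probability at most $e^{-nm/2}=n^{-60}$. Choose a maximal set $z_1,\dots,z_J\in G$ with mutual distances greater than $2r$. The balls $B(z_j,2r)$ cover $G$, so $P_f(G)\le Jm/2$.

The balls $B(z_j,r)$ are disjoint, lie in $S^{2r}$ and have volume $m/a$. At least half of each lies in $\{f<a\}$. Thus $Jm/(2a)\le f^*(a)+\Delta(S;2r)$, and

$$\mu(G)\le f^*(a)+P_f(G)/a\le2f^*(a)+\Delta(S;2r).$$

Add $n^{-60}\mu(S)$ for the other missed points and $\Delta(S;2r)$ for $\hat S_n(2r)\setminus S$. □

**REMARK.** A ball of radius $r$ holds about $\log n$ observations at density $a$. By (5), the same data suffice for all frequencies up to $d/(er)$, rather than $1/r$. This is the source of the factor $d$. The term $\log(b/a)$ pays for damping the high frequencies until a region of density $b$ cannot imitate one of density $a$.

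### 2.2. *A kernel version*

An ordinary kernel estimate also achieves the gain in $d$, at the cost of a mild additional dependence on the target accuracy.

Fix $0<a\le b<\infty$ and $0<\delta\le1$. In this subsection, define $\lambda,k,t$ by

$$N(\lambda)=na\delta,\qquad k=1+\log\frac b{a\delta},\qquad t=\frac{4k}{\lambda^2}.$$

Let $K$ have Fourier transform $e^{-t|\xi|^2}\chi(|\xi|/\lambda)$. Here $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $[0,1/2]$ and vanishes on $[1,\infty)$. Thus $K$ is a radial Schwartz function with integral one. Put $\hat f_n(x)=n^{-1}\sum K(x-X_i)$.

**THEOREM 2.** *If $f\le b$ has compact support $S$, then*

$$E\,d_\mu(\{\hat f_n>a/4\},S)\le9f^*(a)+17\,\Delta\Big(S;\frac{3k}{\sqrt d}(na\delta)^{-1/d}\Big)+\frac{192\,\delta}a.$$

**PROOF.** Let $h=4k/\lambda$ and $\Delta=\Delta(S;h)$. By (4), $h$ is at most the scale in the statement. Let $H_t$ be the heat operator, with multiplier $e^{-t|\xi|^2}$.

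Since $\|f\|^2\le b$, Plancherel's theorem gives

$$E\|\hat f_n-H_tf\|^2\le e^{-2k}b+N(\lambda)/n\le2a\delta.$$

The set where $|\hat f_n-H_tf|\ge a/8$ therefore has expected volume at most $128\delta/a$.

The Davies–Gaffney inequality [Davies (1992)] states that $\|1_UH_tu\|\le e^{-h^2/4t}\|u\|$ whenever $U$ is at distance at least $h$ from the support of $u$. Here $h^2/4t=k$. Hence the part of $(S^h)^c$ where $H_tf\ge a/8$ has volume at most $64\delta/a$.

Finally, let $W=S\cap\{f\ge a\}$ and $\phi_0=(1-\operatorname{dist}(\cdot,S)/h)_+$. Then

$$\|1_W-\phi_0\|^2\le f^*(a)+\Delta,\qquad \|(I-H_t)\phi_0\|^2\le t\|\nabla\phi_0\|^2\le\Delta.$$

As $I-H_t$ is a contraction, $\|(I-H_t)1_W\|^2\le2f^*(a)+4\Delta$. By positivity, $H_tf\ge aH_t1_W$. So $H_tf\ge a/2$ on $W$, except on a set of volume at most $8f^*(a)+16\Delta$.

Every misclassified point belongs to one of these three exceptional sets or to $S^h\setminus W$. The last set has volume $f^*(a)+\Delta$. □

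## 3. Minimax rates and lower bounds

### 3.1. *The minimax risk*

**THEOREM 3.** *There are absolute constants $c,C>0$ such that, for all $d\ge3$, $n\ge3$ and all $D,F,b$ as in* (A1)–(A3),

$$c\,\epsilon_n\le\inf_{T_n}\ \sup_{f\in\mathcal F(D,F,b)}E\,d_\mu(T_n,S)\le C(\log n)^{1/d}\,\epsilon_n.$$

*The infimum is over all estimators, and $\epsilon_n$ is defined in* (2).

The lower bound compares regions that lie entirely in the support with regions that contain only sparse fragments of high density. We make them indistinguishable by matching moments, as is done for the size of a discrete support by Raskhodnikova, Ron, Shpilka and Smith (2009) and Wu and Yang (2019). The geometric task is to do so within (A3) without losing a power of $d$.

**PROOF.** Concavity and monotonicity give

$$\min(1,s)D(h)\le D(sh)\le\max(1,s)D(h),\qquad D(h)\ge\min\{1,20\sqrt d\,h\}.\tag{9}$$

In particular, $D(h_n(a))\ge\min\{1,20(na)^{-1/d}\}$.

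*Upper bound.* The empty estimate has risk $\mu(S)\le2$. Fix $a\le1$ and put $\Lambda=(\log n)^{1/d}$. Use Theorem 1(a) if $\log(b/a)<d$, and Theorem 1(b) otherwise. By (4), in either case the blowing-up function is evaluated at a scale $h\le C_0\Lambda h_n(a)$, with $C_0\ge1$ absolute.

Let $q=C_0\Lambda D(h_n(a))$. If $q\ge1$, use the empty estimate instead. If $q<1$, then (9) and (A3) give $\Delta(S;h)\le q$ and $\Lambda(na)^{-1/d}\le q$. Thus $m/a\le120q^d\le120q$. In both cases the risk is at most $3F(a)+Cq$. Take the infimum over $a$.

*Lower bound.* Write $\epsilon=\epsilon_n$. There is an $a\in(0,1]$ such that

$$D(h_n(a))\ge\epsilon/2,\qquad\text{and either }a=1\text{ or }F(a)\ge\epsilon/2.\tag{10}$$

Indeed, if $a=1$ fails, continuity gives an $a$ with $D(h_n(a))=\epsilon/2$, and then (2) yields $F(a)\ge\epsilon/2$. Set

$$k=\min\{d,\lfloor\log_4(b/a)\rfloor\}\ge1,\qquad \rho=\frac{(na\omega_d)^{-1/d}}{200},\qquad h_*=\frac{k\rho}{2d}.$$

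Since $k\ge\frac13\min\{d,\log(b/a)\}$, (4) gives $h_*\ge h_n(a)/5000$.

*Step 1: two laws with equal moments.* Let $x_0=1$ and $x_j=2^{k+j-1}$ for $1\le j\le k$. Put

$$w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$

Lagrange interpolation gives $p(0)=\sum_jw_jp(x_j)$ for polynomials $p$ of degree at most $k$. Also $w_0>0$, and

$$\sum_{j\ge1}|w_j|x_j\le2\prod_{s\ge1}(1-2^{-s})^{-1}\sum_{j\ge1}\ \prod_{s=1}^{j-1}(2^s-1)^{-1}\le17.$$

Hence $Z=\sum w_j^+=1+\sum w_j^-<10$. The probability measures

$$\pi_+=\frac1Z\sum w_j^+\delta_{x_j},\qquad \pi_0=\frac1Z\Big(\delta_0+\sum w_j^-\delta_{x_j}\Big)$$

have the same first $k$ moments and are supported in $[0,4^k/2]$. Their common mean is at most 17. Moreover,

$$\pi_+([1,\infty))=1,\qquad \pi_0(\{0\})\ge1/10,\qquad \pi_0((0,\infty))\le17\cdot2^{-k}.$$

*Step 2: a partition at two scales.* Suppose $Q$ is compact and convex, $B(z,R)\subset Q\subset B(z,\beta R)$, and $s\le R$. Then $Q$ can be partitioned, up to null sets, into convex sets that each contain a ball of radius $s$ and lie in the concentric ball of radius $(\beta+2)s$.

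To see this, put $Q'=z+(1-s/R)(Q-z)$. Then $Q'+B(0,s)\subset Q$, and every point of $Q$ is within $\beta s$ of $Q'$. Take the Voronoi regions, within $Q$, of a maximal $2s$-separated subset of $Q'$.

Let $U$ be a ball of volume $v=c_1\epsilon$, where $c_1\le1/34000$ will be fixed below. Partition $U$ into *cells* using $s=k\rho$, and each cell into *pieces* using $s=\rho$. If the radius of $U$ is less than $k\rho$, take $U$ as the only cell. If it is less than $\rho$, take $U$ also as the only piece.

Each piece has volume at most $\omega_d(5\rho)^d$. Each cell has at most $(3k)^d\le3^{kd}$ pieces. We will use the fact that a convex set $V$ containing a ball of radius $s$ satisfies

$$\Delta(V;h)\le\mu(V)\big((1+h/s)^d-1\big)\le\mu(V)(e^{dh/s}-1),\tag{11}$$

because $V^h$ lies in a dilate of $V$ with ratio $1+h/s$.

*Step 3: a random density.* Declare the cells *full* or *sparse*, independently and with equal probabilities. Give the pieces $V$ conditionally independent labels $\zeta_V$, with law $\pi_+$ in full cells and $\pi_0$ in sparse cells. Let $U_0$ be a ball of volume $1/2$ disjoint from $U$. Put

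$$g=2\cdot1_{U_0}+2a\sum_V\zeta_V1_V,\qquad f=g\Big/\!\int g.$$

Let $\sigma$ be the total volume of the pieces in sparse cells that have nonzero labels. By Markov's inequality, the event

$$\mathcal G=\Big\{\int_Ug\le1,\quad \sigma\le17000\cdot2^{-k}v\Big\}$$

has probability at least $0.998$.

We check that $f\in\mathcal F(D,F,b)$ on $\mathcal G$. There $1\le\int g\le2$. Thus $1\le f\le2$ on $U_0$, and $a\le f\le4^ka\le b$ almost everywhere on $S\cap U$. This gives (A1). It also gives $f^*(t)=0$ for $t\le a$ and $f^*(t)\le v$ for $a<t\le1$. So (A2) follows from (10).

For (A3), first let $h\le h_*$. Apply (11) to the full cells and to the nonzero pieces of the sparse cells. By convexity of the exponential, their total contribution to $\Delta(S;h)$ is at most

$$v(e^{dh/(k\rho)}-1)+\sigma(e^{dh/\rho}-1)\le\big(v+\sigma e^{k/2}\big)\frac h{h_*}\le Cv\frac h{h_*}.$$

If $U$ itself is the cell or piece in question, use $\Delta(U;h)$ instead. For $h>h_*$, use $\Delta(S\cap U;h)\le v+\Delta(U;h)$. In all cases,

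$$\Delta(S;h)\le Cv\min\{1,h/h_*\}+\Delta(U;h)+\Delta(U_0;h).$$

By (9), (10) and $h_*\ge h_n(a)/5000$, the first term is at most $D(h)/2$ if $c_1$ is a sufficiently small absolute constant.

Condition (A3) needs checking only when $D(h)<1$, and then $20\sqrt d\,h<1$. Each of the last two terms is at most the corresponding quantity for a ball of unit volume. That quantity is at most $e^{4.14\sqrt d\,h}-1\le5\sqrt d\,h$. The two terms thus sum to at most $D(h)/2$, and (A3) holds.

*Step 4: full and sparse cells cannot be distinguished.* Suppose we observe a Poisson process with intensity $10ng$. Given the labels, the count in a piece $V$ is Poisson with mean

$$y=20na\zeta_V\mu(V)\le10na\,4^k\omega_d(5\rho)^d\le10^{1-d}=:\theta.$$

Given the count, the points are uniform in $V$. Note that $2\theta\le3^{-d}$.

Expand $e^{-y}y^j/j!$ in powers of $y$. Terms of degree at most $k$ have equal expectations under $\pi_+$ and $\pi_0$. Summing over $j$, the total variation distance between the two laws of the count is at most

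$$\sum_{s>k}\frac{(2\theta)^s}{s!}\le(2\theta)^{k+1}\le3^{-d(k+1)}.$$

Fix $x$ in the interior of a piece $V$ of a cell $Q$, and consider two events:

- $Q$ is full. This has probability $1/2$ and implies $x\in S$.
- $Q$ is sparse and $\zeta_V=0$. This has probability at least $1/20$ and implies $x\notin S$.

Under either condition the pieces of $Q$ are independent of each other and of the process outside $Q$, whose law is unaffected. The two conditional laws of the process therefore differ in total variation by at most

$$3^{kd}3^{-d(k+1)}+\theta<1/10.$$

Any estimate $T$ based on the process thus misclassifies $x$ with probability at least $0.045$. Integrating over $x$,

$$E\,\mu\big((T\triangle S)\cap U\big)\ge0.045\,v.$$

Given an estimator $T_n$, apply it to $n$ randomly chosen points of the process, and return the empty set if there are fewer. Since $\int g\ge1$, the latter event has probability at most $e^{-10n}(10e)^n<0.002$. Otherwise, given $g$, the chosen points are a sample from $f$. The loss inside $U$ never exceeds $v$, so

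$$\sup_{f\in\mathcal F(D,F,b)}E\,d_\mu(T_n,S)\ge(0.045-0.004)\,v\ge c\,\epsilon.\qquad\square$$

**REMARKS.** (a) In example (3), let $\ell=\min\{d,\log b\}$ and let $\varepsilon$ be below a small absolute constant. To obtain risk $\varepsilon$, it is necessary that $n\ge(c\kappa\ell/\varepsilon)^d$. It is sufficient that $n/\log n\ge(C\kappa\ell/\varepsilon)^d$.

(b) Keep $D(h)=\min\{1,\kappa\sqrt d\,h\}$, take $b=4$, and let $F(t)=t^\gamma$ with $\gamma>0$. This corresponds to the sharpness order $\gamma$ of Cuevas and Fraiman. For fixed $d,\kappa,\gamma$, formula (2) has order $n^{-\gamma/(\gamma d+1)}$. In high dimension another regime appears. If $\eta=\kappa n^{-1/d}$ lies in $[e^{-d},1/2]$, then

$$\epsilon_n\asymp\eta\log(1/\eta),$$

with constants depending only on $\gamma$. For the upper bound take $a=\eta^{1/\gamma}$. For the lower bound treat $a\ge\eta^{1/(2\gamma)}$ and $a<\eta^{1/(2\gamma)}$ separately.

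(c) Suppose $F(t)=t^\gamma$, and that the infimum in (2) is attained, within a factor 2, at a level with $\log(b/a)\le d$. Taking $\delta=a^{1+\gamma}$ in Theorem 2 gives a scale at most $C_\gamma h_n(a)$. The kernel rule then has risk at most $C_\gamma\epsilon_n$ whenever $\epsilon_n\le c_\gamma$, so it is minimax up to a constant depending only on $\gamma$.

### 3.2. *Radially decreasing kernels*

Theorem 1(b) is only an upper bound. We now show that the usual rules really do miss the minimax rate.

**DEFINITION 2.** An estimator $T_n$ is *monotone* if

$$1_{T_n}(x)=\Psi(|x-X_1|,\dots,|x-X_n|)$$

for a nonrandom measurable $\Psi$ that is nonincreasing in each argument.

With nonrandom tuning parameters, this includes (1), every plug-in rule with a radially nonincreasing kernel, and every threshold on a nearest-neighbor distance.

**THEOREM 4.** *Let $D(h)=\min\{1,Ah\}$, where $A\ge\max\{128,20\sqrt d\}$. For each $n$ there is a uniform density in $\mathcal F(D,0,4)$ for which every monotone estimator satisfies*

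$$E\,d_\mu(T_n,S)\ge c\min\{1,An^{-1/d}\}.$$

**PROOF.** Put

$$w=n^{-1/d}/20,\qquad q=\lfloor\min\{A/16,\,1/(2w)\}\rfloor\ge8,\qquad L=qw\le1/2.$$

Divide $[0,L]$ into $q$ intervals of length $w$. Let $\chi=-1$ on the first quarter of each, $\chi=1$ on the rest of $[0,L]$, and $\chi=0$ beyond $L$. Extend $\chi$ to an odd function. For intervals $I\subset[0,L]$ and for $y\ge0$,

$$\int_I\chi\ge\max\Big\{\frac{|I|-w}2,\,-\frac w4\Big\},\qquad \int_y^\infty\chi\ge0.\tag{12}$$

Let $J$ be the closure of $\{\chi=1\}\cup\{L\le|t|\le1\}$. It has length $2-L$ and at most $2q+2$ components. Also $1_J(t)-1_J(-t)=\chi(t)$ almost everywhere.

Take $S=J\times U$, where $U\subset\mathbb R^{d-1}$ is a ball chosen so that $\mu(S)=1/2$, and let $f=2\cdot1_S$. The volume of $U$ is at least $1/4$. By (4), for $Ah\le1$,

$$\Delta(S;h)\le\tfrac12\big(e^{(4q+4+8.3\sqrt d)h}-1\big)\le\tfrac12(e^{Ah}-1)\le Ah.$$

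Thus $f\in\mathcal F(D,0,4)$.

Choose $z\in U$ and $t\in[2w,L-2w]$, with $t$ in the interior of $\{\chi=-1\}$. Then $x=(-t,z)$ belongs to $S$, and $x'=(t,z)$ does not. We claim that nevertheless

$$P_f(B(x',s))\ge P_f(B(x,s))\qquad\text{for all }s\ge s_0:=w\sqrt d.\tag{13}$$

Let $G(y)$ be the volume of the section, at first coordinate $y$, of $B((0,z),s)\cap(\mathbb R\times U)$. This function is continuous and even, and it is log-concave by the Brunn–Minkowski inequality. Scaling the central section about $z$ gives

$$G(w)\ge(1-w^2/s^2)^{(d-1)/2}G(0)\ge G(0)/2.$$

Log-concavity gives $G(2w)\le G(w)^2/G(0)$. Therefore

$$G(w)-G(2w)\ge\tfrac12\big(G(0)-G(w)\big).\tag{14}$$

The left side of (13) minus the right side equals

$$2\int G(\tau-t)\chi(\tau)\,d\tau=2\int_0^\infty\Theta(y)\,(-dG(y)),\qquad \Theta(y)=\int_{|t-y|}^{t+y}\chi.$$

By (12), $\Theta\ge-w/4$ on $[0,w]$, $\Theta\ge w/2$ on $[w,2w]$, and $\Theta\ge0$ on $[2w,\infty)$. Together with (14), this proves (13).

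Hence $|X_1-x'|$ is stochastically smaller than $\max\{|X_1-x|,s_0\}$. By (4), $nP_f(B(x,s_0))\le2(4.14/20)^d<1/2$. Monotonicity now yields

$$P\{x'\in T_n\}\ge P\{x\in T_n\}-1/2.$$

So the error probabilities at $x$ and $x'$ sum to at least $1/2$. The available points $x$ have volume at least $(q-4)w/16\ge qw/32$. Integration over them finishes the proof. □

**COMMENT.** The density in Theorem 4 does not depend on the estimator. The bound therefore holds even if the kernel profile, bandwidth and threshold are chosen with knowledge of $S$. With $A=\kappa\sqrt d$ and $\varepsilon$ small, a monotone rule needs $n\ge(c\kappa\sqrt d/\varepsilon)^d$ to have risk $\varepsilon$ over this class. For the rule of Theorem 1(a), $n/\log n\ge(C\kappa/\varepsilon)^d$ is enough.

## 4. Final remarks

### 4.1. *The role of the threshold*

The level $a$ enters (2) in three ways. It determines the volume $F(a)$ that is given up, the effective sample size $na$, and the contrast $\log(b/a)$. The last effect changes only a constant when $d$ is fixed, but it can change the risk by a factor of order $d$.

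Theorem 1 holds at every level, and its estimators do not use $b$ or $\Delta$. To attain the rate of Theorem 3, we choose the level, and choose between the two estimators, using the class. We make no claim of adaptation or of computational efficiency.

### 4.2. *What is left open*

The two bounds in Theorem 3 differ by $(\log n)^{1/d}$. This factor is bounded unless $n$ is more than doubly exponential in $d$, and we have not determined the exact order beyond that range.

The supports in the lower bounds are finite unions of convex bodies. Each is standard, but no standardness constant is prescribed, and prescribing one may lower the minimax risk. Finally, the upper bound uses Euclidean wave propagation. We do not know whether the gain of a factor $d$ persists when parallel sets are defined by an arbitrary norm.
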